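\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ht}{\widetilde H}
\newcommand{\hr}{\widehat\rho}
\newcommand{\br}{\overline\rho}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\abstractname}{Summary}

\title{Autoregressive prediction from the span of the sample:\\ Hilbert spaces and the hereditary approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of autoregressive processes of order one in the norm of a separable Banach space $B$. The estimators considered are computed from $X_0,\dots,X_{n-1}$, take values in the span of these observations, and are applied linearly to $X_n$. They include the componentwise and ridge estimators of every Kuelbs embedding. A single estimator of this kind is strongly consistent for all processes with compactly supported innovations, whatever the initial condition, if and only if $B$ is isomorphic to a Hilbert space. A single one is consistent in probability for all processes with bounded innovations if and only if every closed subspace of $B$ has the approximation property. In $\mathcal C[0,1]$, in $c_0$ and in $L^p$, $1\le p<\infty$, $p\neq2$, we construct one stationary process, with compact autocorrelation operator and injective covariance, for which no Kuelbs embedding and no truncation or ridge parameter give consistency. Without the restriction on the range, and for compactly supported innovations, a strongly consistent linear predictor exists in every separable Banach space. In spaces of nontrivial type it can have finite rank exactly when $B$ has the bounded approximation property.
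\end{abstract}

\section{Introduction}

Much of Functional Data Analysis rests on the spectral decomposition of a covariance operator in a Hilbert space. The book \cite{HE} develops the underlying operator theory, and \cite{HK} treats inference, including dependent data. For functional time series the basic reference is \cite{Bosq}, where the autocorrelation operator is estimated by projection onto empirical eigenvectors. Tikhonov regularization is the main alternative. Its rates are studied in \cite{CP}, and minimax prediction rates have recently been obtained in \cite{MR}. Both papers work in Hilbert spaces.

In Banach spaces, the estimation of the mean and the covariance of an autoregressive process is treated in \cite{Bosq,DS}. Prediction is harder, since there are no eigenvectors to project on. Labbas and Mourid \cite{LM} embed $B$ in a Hilbert space $\Ht$ by Kuelbs' lemma \cite{Ku}, and obtain consistency in the weaker norm of $\Ht$. Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA}, whose paper is the starting point of this one, seek strong consistency in the norm of $B$ itself. They impose assumptions that tie together the process, the embedding and the truncation.

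The embedding and the truncation are at the statistician's disposal. It is therefore natural to ask whether a good choice of them, perhaps made from the data, would remove those assumptions and give a theory valid in an abstract Banach space. We show that it would not, and we identify the geometric obstruction. Every estimator obtained in this way has its range in the span of the sample. For plug-in predictors with this property we prove the following.
\begin{itemize}
\item Strong consistency of one estimator for all compactly supported innovations and all initial conditions is possible exactly when $B$ is isomorphic to a Hilbert space (Theorem \ref{th:strong}).
\item Consistency in probability of one estimator for all bounded innovations is possible exactly when $B$ has the hereditary approximation property (Theorem \ref{th:weak}). By \cite{Jo,JS}, this is a strictly larger class of spaces.
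\end{itemize}
In the classical non-Hilbertian spaces listed in Section \ref{s:ex}, a single identifiable stationary model with compact operator defeats all componentwise and ridge estimators, even if they are tuned with knowledge of its law (Theorem \ref{th:ex}). The prediction problem itself is not the obstacle. For compactly supported innovations, Theorem \ref{th:free} gives a strongly consistent linear predictor in every separable Banach space, with no assumption on eigenvalues, and determines when it can have finite rank.

The closest work on the geometric side is that of Fonf, Johnson, Pisier and Preiss \cite{FJPP}. They prove that, under nontrivial type, approximability of the identity in probability by finite-rank operators, for every law, implies the approximation property. Our use of Cauchy series follows their idea, and the nontrivial type case of Lemma \ref{l:obs} is essentially their theorem. Defeating almost sure prediction with rare, not yet observed states goes back to Bailey \cite{Ba} and Ryabko \cite{Ry}. The main step here is a category argument that turns a strongly consistent predictor into random projections, to which we extend the complemented subspace theorem of Lindenstrauss and Tzafriri \cite{LT71}.

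Section \ref{s:pre} fixes the model and the classes of estimators. The assumptions and lemmas are stated in Section \ref{s:lem}, and the lemmas are proved in Section \ref{s:pf}. Section \ref{s:main} contains the main results. Examples and comments follow in Sections \ref{s:ex} and \ref{s:fin}.

\section{Preliminaries}\label{s:pre}

Let $B$ be a real separable Banach space, and $\mathcal L(B)$ its space of bounded operators. We write $f\otimes y$ for the operator $x\mapsto f(x)y$. An \emph{ARB(1) process} is a sequence
\[
X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\ge1,
\]
where $\rho\in\mathcal L(B)$ satisfies $\|\rho^{j_0}\|<1$ for some $j_0$, and the innovations $\varepsilon_n$ are i.i.d., centred, square integrable and independent of $X_0$. The initial condition is arbitrary unless the process is called stationary.

Extend the innovations independently to times $n\le0$ and put $X_n^*=\sum_{j\ge0}\rho^j\varepsilon_{n-j}$. This process is stationary and ergodic, and $X_n-X_n^*=\rho^n(X_0-X_0^*)\to0$. Let $\pi$ be the law of $X_0^*$, and set
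\[
C(f)=\E\{f(X_0^*)X_0^*\},\quad f\in B^*,\qquad Y=\overline{\spn}\,(\supp\pi).
\]
Averaging $\rho X_0^*+\varepsilon_1\in Y$ over $\varepsilon_1$ shows that $\rho Y\subset Y$. Fix norm-one functionals $F_j$, $j\ge1$, that separate the points of $B$. Then
\begin{equation}\label{e:Y}
Y=\overline{\spn}\,\{C(F_j):j\ge1\}.
\end{equation}
Indeed, $C(F_j)\in Y$. If $f$ vanishes on all $C(F_j)$, then $F_j(C(f))=0$ for all $j$, so $\E f(X_0^*)^2=0$ and $f$ vanishes on $Y$.

An \emph{estimator} is a sequence $\hr_n=\hr_n(X_0,\dots,X_{n-1},U)\in\mathcal L(B)$, where $U$ is an independent uniform variable and $\hr_nx$ is a Borel function of the arguments for each $x$. It is \emph{non-randomized} if it does not use $U$. Estimators are set to zero for the small $n$ at which their formulas are undefined. The prediction error is
\[
e_n=\|\hr_nX_n-\rho X_n\|.
\]
We call the estimator \emph{strongly consistent} if $e_n\to0$ a.s., and \emph{weakly consistent} if $e_n\to0$ in probability. As in \cite{RA}, the observation $X_n$ is not used to compute $\hr_n$. Otherwise linearity in $X_n$ would be no restriction.

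A \emph{sample-span estimator} is one whose range always lies in $\spn\{X_0,\dots,X_{n-1}\}$. The main examples come from a \emph{Kuelbs space}, that is, a Hilbert space $\Ht$ in which $B$ is continuously and densely embedded. On $\Ht$ define
\[
C_n=\frac1n\sum_{i=0}^{n-1}\langle X_i,\cdot\rangle_{\Ht}X_i,\qquad
D_n=\frac1{n-1}\sum_{i=0}^{n-2}\langle X_i,\cdot\rangle_{\Ht}X_{i+1}.
\]
Let $C_{n,1}\ge C_{n,2}\ge\cdots$ be the positive eigenvalues of $C_n$, with orthonormal eigenvectors $\phi_{n,j}$. A \emph{spectral estimator} is an estimator of the form
\begin{equation}\label{e:spec}
\hr_nx=\sum_{j,l}g_jh_l\,\langle x,\phi_{n,j}\rangle_{\Ht}\,\langle D_n\phi_{n,j},\phi_{n,l}\rangle_{\Ht}\,\phi_{n,l},
\qquad |g_j|C_{n,j}\le1,\quad |h_l|\le1 .
\end{equation}
The space $\Ht$ and the weights may depend on $n$, on the sample and on $U$. The \emph{componentwise estimator} $\widetilde\rho_{k_n}$ of \cite{Bosq,RA} has $h_j=\mathbf 1_{j\le k_n}$ and $g_j=h_j/C_{n,j}$. The ridge estimator has $h_j=1$ and $g_j=1/(C_{n,j}+\alpha_n)$. All spectral estimators are sample-span estimators.

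A space has the \emph{approximation property} (AP) if its identity can be approximated, uniformly on each compact set, by finite-rank operators. It has the \emph{bounded} AP (BAP) if their norms can be kept below a fixed constant, and the \emph{hereditary} AP (HAP) if every closed subspace has the AP. It has \emph{type} $p$ with constant $\tau_p$ if $\E\|\sum\pm v_i\|^p\le\tau_p^p\sum\|v_i\|^p$ for all finite families and independent fair signs. The type is \emph{nontrivial} if $p>1$. We use the following published results.

\begin{lemma}\label{l:known}
\begin{enumerate}
\item[(a)] {\rm(Grothendieck; \cite[Theorem 1.e.4]{LT}.)} If $Z$ fails the AP, there are $y_i\in Z$ and $f_i\in Z^*$ with $\sum\|f_i\|\|y_i\|<\infty$, $\sum f_i(y_i)=1$, and $\sum f_i(y)y_i=0$ for all $y\in Z$.
\item[(b)] {\rm(Szankowski \cite{Sz}; \cite[Section 1.g]{LT}.)} A space with the HAP has type $p$ for all $p<2$ and cotype $q$ for all $q>2$. In particular, $\ell_{3/2}$ fails the HAP.
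\item[(c)] {\rm(Pisier \cite{Pi}.)} A space without nontrivial type contains almost isometric copies of every $\ell_1^N$. Since $\ell_{3/2}$ embeds isometrically in $L^1$, it contains $2$-isomorphic copies of every $\ell_{3/2}^N$, and so does each closed subspace of finite codimension.
\item[(d)] {\rm(Lindenstrauss and Tzafriri \cite{LT71}.)} If all finite-dimensional subspaces of a Banach space are ranges of projections with uniformly bounded norms, the space is isomorphic to a Hilbert space.
\end{enumerate}
\end{lemma}

We also use three standard inequalities. If $\zeta$ is a symmetric random vector and $v$ is fixed, then
\begin{equation}\label{e:sym}
\Pp(\|v+\zeta\|>t)\ge\tfrac12\Pp(\|\zeta\|>t),
\end{equation}
and likewise with $\ge t$. For an a.s.\ convergent series of independent symmetric vectors, L\'evy's inequality gives $\Pp(\sup_i\|\zeta_i\|>t)\le2\Pp(\|\sum\zeta_i\|>t)$. Such a series converges a.s.\ once it converges in probability \cite[Chapter 2]{LeT}. Finally, suppose that a real function of $N$ independent variables changes by at most $b$ when one variable is changed. By McDiarmid's inequality \cite{Mc}, it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nb^2))$.

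\section{Main assumptions and preliminary results}\label{s:lem}

\noindent\textbf{Assumption A1.} The innovations are a.s.\ bounded.

\medskip
\noindent\textbf{Assumption A2.} The law of the innovations has compact support.

\medskip
A1 is used for weak consistency, and the stronger A2 for strong consistency. Neither involves eigenvalues or compactness of $\rho$.

\begin{remark}
Under A1 alone, no estimator is strongly consistent for all processes, even in $\ell_2\oplus\ell_2$. Let $\varepsilon_n=(\pm b_{J_n},0)$, where $(b_j)$ is the unit vector basis and $J_n$ has infinite support. Let $\rho(x,y)=(0,(s_jx_j)_j)$, with independent fair signs $s_j$, and let $X_0=0$. Whenever $J_n$ takes a new value, $s_{J_n}$ is independent of the observations, so $e_n\ge1$ with conditional probability at least $1/2$. Hence $e_n\ge1$ infinitely often a.s., and by Fubini's theorem the same holds for some fixed signs.
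\end{remark}

In the positive results we condition on $X_0$, and so treat it as deterministic. Under A1 there is then an $R$ that bounds all $\|X_n\|$ and $\|X_n^*\|$, for all values of the innovations in their support. Put $\mathcal F_a=\sigma(X_0,\dots,X_a)$.

\begin{lemma}\label{l:conc}
Assume A1. Let $h$ be an $L$-Lipschitz map from $\{(x,y):\|x\|,\|y\|\le R\}$ into a separable Banach space, and put
\[
h_*=\E h(X_0^*,X_1^*),\qquad h_{a,m}=\frac1m\sum_{i=a+1}^{a+m}h(X_{i-1},X_i).
\]
Then $h_{0,m}\to h_*$ a.s. For a constant $c_0$ depending only on $\rho$ and $R$, we have $\|\E(h_{a,m}\mid\mathcal F_a)-h_*\|\le c_0L/m$, and changing one innovation changes $h_{a,m}$ by at most $c_0L/m$.
\end{lemma}

\begin{lemma}\label{l:pilot}
On every $B$ there is a non-randomized estimator $\br_n$ such that, for every process satisfying A1, almost surely
\begin{equation}\label{e:sot}
\sup_n\|\br_n\|<\infty,\qquad \br_nx\to\rho x\quad\text{for all }x\in Y .
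\end{equation}
Under A2, every estimator satisfying \eqref{e:sot} is strongly consistent, and its forecasts form a.s.\ a relatively compact sequence.
\end{lemma}

From now on, $\theta_1,\theta_2,\dots$ are independent standard Cauchy variables.

\begin{lemma}\label{l:cauchy}
Let $y_i$ be vectors in a separable Banach space $G$, with $s=\sum\|y_i\|<\infty$, and write $\Theta=\sum\theta_iy_i$.
\begin{enumerate}
\item[(a)] If $G$ has type $p>1$, the series converges a.s., and $\Pp(\|\Theta\|>t)\le c_Gs/t$, where $c_G=1+\tau_p^p/(p-1)$.
\item[(b)] If the series converges a.s., then $\Pp(\|\Theta\|\ge s)\ge1/6$.
\item[(c)] If the series converges a.s., there is a symmetric compactly supported law $\nu$ on $\overline{\spn}\{y_i\}$ such that, for every bounded operator $A$ from $G$ to a Banach space and every vector $v$ of that space,
\[
\nu\Big\{y:\|v+Ay\|\ge\sum_i\|Ay_i\|\Big\}\ge\frac1{24}.
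\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:obs}
If $B$ fails the HAP, there are $y_i\in B$ and $f_i\in B^*$ such that $\sum\theta_iy_i$ converges a.s.\ and
\begin{equation}\label{e:obs}
\|f_i\|\le1,\qquad\sum_i\|y_i\|<\infty,\qquad\sum_if_i(y_i)=1,\qquad\sum_if_i(y_j)y_i=0\quad(j\ge1).
\end{equation}
\end{lemma}

A \emph{random operator} is a map $T$ from a standard Borel probability space into $\mathcal L(B)$ such that each $Tx$ is measurable. For a finite-dimensional $F\subset B$, we call $T$ an \emph{$(F,\lambda,\delta)$-approximation} if
\[
\Pp\big(\|(T-I)|_F\|>\delta\big)\le\delta,\qquad
\Pp\big(\|Tx\|>\lambda\|x\|\big)\le\delta\quad\text{for each }x\in B .
\]
The second condition concerns each point separately, and gives no bound on $\|T\|$. We say that $B$ has the \emph{randomized BAP} if, for some $\lambda$, finite-rank $(F,\lambda,\delta)$-approximations exist for all $F$ and all $\delta>0$.

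The next lemma links almost sure prediction to geometry.

\begin{lemma}\label{l:baire}
Let $\eta_1,\eta_2,\dots$ be i.i.d.\ with law $\mu$ on $B$, independent of $U$. Let $T_n\in\mathcal L(B)$ and $v_n\in B$ be measurable functions of $(\eta_1,\dots,\eta_{n-1},U)$ that do not depend on $\mu$, and put
\[
\xi_n=\|v_n+(T_n-I)\eta_n\|.
\]
Suppose that $\xi_n\to0$ in probability for every symmetric finitely supported $\mu$. Then at least one of the following holds.
\begin{enumerate}
\item[(I)] For some symmetric compactly supported $\mu$, whose support spans a dense subspace of $B$, we have $\sup_n\xi_n=\infty$ a.s.
\item[(II)] There is $\lambda$ with the following property. For each $\delta>0$ there is a finite-dimensional $F_0$ such that every finite-dimensional $F\supset F_0$ admits an $(F,\lambda,\delta)$-approximation, each of whose values is a value of some $T_n$ at arguments $\eta_1,\dots,\eta_{n-1}\in F$.
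\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:derand}
\begin{enumerate}
\item[(a)] Suppose there are $\lambda$ and a finite-dimensional $F_0$ such that every finite-dimensional $F\supset F_0$ admits an $(F,\lambda,1/48)$-approximation with range in $F$. Then $B$ is isomorphic to a Hilbert space.
\item[(b)] If $B$ has nontrivial type and the randomized BAP, then it has the BAP.
\end{enumerate}
\end{lemma}

\section{Proofs of Lemmas}\label{s:pf}

\subsection*{Proof of Lemma \ref{l:conc}}
The ergodic theorem for Bochner integrable functions applies to $h(X_{i-1}^*,X_i^*)$, and $X_i-X_i^*\to0$. This gives the first claim. Two trajectories that use the same innovations after time $a$ differ at time $i\ge a$ by at most $2R\|\rho^{i-a}\|$, and $\sum_j\|\rho^j\|<\infty$. Comparison with a trajectory restarted at time $a$ from an independent point of law $\pi$ gives the second claim. Comparison of two trajectories that differ in one innovation gives the third. \qed

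\subsection*{Proof of Lemma \ref{l:pilot}}
We solve the Yule--Walker equations approximately with an operator of small norm. As in the classical discrepancy principle, the tolerance is the noise level, which we estimate by splitting the sample.

Let $V$ be the space of sequences $v=(c_j,d_j)_{j\ge1}$ in $B\times B$ with norm $\sum_j(\|c_j\|+\|d_j\|)$. The map
\[
h(x,y)=\big(2^{-j}F_j(x)x,\;2^{-j}F_j(x)y\big)_{j\ge1}\in V
\]
is Lipschitz on bounded sets. With $m=\lfloor(n-1)/2\rfloor$, put
\[
r_n=\|h_{0,m}-h_{m,m}\|+m^{-1/4}.
\]
Since $h_{m,m}=2h_{0,2m}-h_{0,m}$, we have $r_n\to0$ a.s. Jensen's inequality given $\mathcal F_m$ and Lemma \ref{l:conc} yield
\[
\E\|h_{0,m}-h_{m,m}\|\ge\E\|h_{0,m}-h_*\|-O(1/m).
\]
By McDiarmid's inequality and the Borel--Cantelli lemma, both norms are a.s.\ within $O(\sqrt{\ln m/m})$ of their means. Hence, a.s.,
\begin{equation}\label{e:rad}
\|h_{0,m}-h_*\|\le r_n\quad\text{for all large }n .
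\end{equation}

For $A\in\mathcal L(B)$, let $\Delta(A,v)=\sum_j\|d_j-Ac_j\|$. This is $(1+\|A\|)$-Lipschitz in $v$. It is continuous in $A$, on bounded sets, for the strong operator topology. Moreover,
\[
\Delta(A,h_*)=\sum_j2^{-j}\|(\rho-A)C(F_j)\|.
\]
The balls of $\mathcal L(B)$ are separable and metrizable in that topology. Fix a sequence of operators that contains a dense subset of each ball of integer radius. Let $\br_n$ be its first term at which $\|A\|+\Delta(A,h_{0,m})/r_n$ is within $1$ of the infimum over the sequence.

Let $k\ge\|\rho\|$ be an integer. When \eqref{e:rad} holds, that infimum is at most $k+\Delta(\rho,h_{0,m})/r_n\le2k+1$. Therefore $\|\br_n\|\le2k+2$ and $\Delta(\br_n,h_*)\le(4k+5)r_n\to0$. Together with \eqref{e:Y}, this proves \eqref{e:sot}.

Under A2, $\supp\pi$ is compact. Indeed, it lies in the image of a product of compact sets under the continuous map $(x_j)\mapsto\sum\rho^jx_j$. By \eqref{e:sot}, $\br_n\to\rho$ uniformly on $\supp\pi$. Since $X_n^*\in\supp\pi$ and $X_n-X_n^*\to0$, the last two claims follow. \qed

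\subsection*{Proof of Lemma \ref{l:cauchy}}
(a) For $a>0$ we have $\Pp(|\theta_1|>a)\le1/a$ and $\E|\theta_1|^p\mathbf 1_{|\theta_1|\le a}\le a^{p-1}/(p-1)$. Consider first a finite sum. Some term has norm greater than $t$ with probability at most $s/t$. By symmetry and type $p$, the sum of the terms of norm at most $t$ has $p$-th moment at most $\tau_p^pt^{p-1}s/(p-1)$. Markov's inequality gives the bound. Applied to blocks of the series, the bound gives convergence in probability, hence a.s., and it passes to the limit.

(b) Assume $s>0$. For $a\ge1$ we have $\Pp(|\theta_1|>a)\ge1/(2a)$. Thus $\Pp(\sup_i\|\theta_iy_i\|>s)\ge1-e^{-1/2}>1/3$, and L\'evy's inequality applies.

(c) Choose a compact symmetric $K\subset\overline{\spn}\{y_i\}$ with $\Pp(\Theta\notin K)\le1/12$. Let $\nu$ be the law of $\Theta\mathbf 1_K(\Theta)$. By (b), applied to the vectors $Ay_i$, the set $\{y:\|Ay\|\ge\sum\|Ay_i\|\}$ has $\nu$-measure at least $1/12$. Now use \eqref{e:sym}. \qed

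\subsection*{Proof of Lemma \ref{l:obs}}
In any space that fails the HAP, Lemma \ref{l:known}(a), rescaling and the Hahn--Banach theorem give a system satisfying \eqref{e:obs}, with $\|f_i\|\to0$ in addition. If $B$ has nontrivial type, Lemma \ref{l:cauchy}(a) completes the proof.

Otherwise, we take such a system in $\ell_{3/2}$ and move it into $B$. The $f_i$ form a relatively compact subset of $\ell_3$. So we can partition the coordinates into consecutive finite intervals, with coordinate projections $Q_0,Q_1,\dots$, such that
\[
\sup_i\|f_iQ_k\|\le2^{-k},\qquad\sum_i\|Q_ky_i\|\le4^{-k}\qquad(k\ge1).
\]
Given a finite-dimensional $F\subset B$ and $\gamma>0$, there is a closed subspace $B'$ of finite codimension with $\|x\|\le(1+\gamma)\|x+x'\|$ for all $x\in F$ and $x'\in B'$ (Mazur's argument). Use this and Lemma \ref{l:known}(c) inductively. We obtain maps $J_k:Q_k\ell_{3/2}\to B$ with $\|v\|/2\le\|J_kv\|\le\|v\|$, such that the partial sum projections on the sum of their ranges have norm at most $2$. Hence, for finite sums,
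\[
\tfrac18\max_k\|v_k\|\le\Big\|\sum_kJ_kv_k\Big\|\le\sum_k\|v_k\|.
\]
Put $\widetilde y_i=\sum_kJ_kQ_ky_i$. The functional $\widetilde f_i(\sum_kJ_kv_k)=\sum_kf_i(v_k)$ has norm at most $16$, and we extend it to $B$. Then $\sum\|\widetilde y_i\|<\infty$ and $\widetilde f_i(\widetilde y_j)=f_i(y_j)$. Also,
\[
\sum_i\widetilde f_i(\widetilde y_j)\widetilde y_i=\sum_kJ_kQ_k\sum_if_i(y_j)y_i=0 .
\]
So the system $(16\widetilde y_i,\widetilde f_i/16)$ satisfies \eqref{e:obs}. For a finite set $\Lambda$ of indices, Lemma \ref{l:cauchy}(a) in $\ell_{3/2}$ gives
\[
\Pp\Big(\Big\|\sum_{i\in\Lambda}\theta_i\widetilde y_i\Big\|>2t\Big)
\le\sum_{k\ge0}\Pp\Big(\Big\|\sum_{i\in\Lambda}\theta_iQ_ky_i\Big\|>2^{-k}t\Big)
\le\frac{c_{\ell_{3/2}}}{t}\sum_{i\in\Lambda}\sum_{k\ge0}2^k\|Q_ky_i\|.
\]
The double series over all $i$ and $k$ converges. Thus $\sum\theta_i\widetilde y_i$ converges in probability, hence a.s. \qed

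\subsection*{Proof of Lemma \ref{l:baire}}
\emph{Step 1: a space of laws.} Consider the pairs $(\mu,K)$, where $K$ is a compact symmetric set containing $0$, and $\mu$ is a symmetric purely atomic law with $\mu(K)=1$. They form a complete metric space under the sum of the total variation and Hausdorff distances. The pairs with $\mu$ finitely supported are dense.

For $x\in B$ and $k\ge1$, consider the pairs for which $x$ is at distance less than $1/k$ from the span of the atoms of $\mu$. This set is open, since finitely many atoms persist under a small perturbation. It is dense, since atoms of small mass can be added at small multiples of $\pm x$. By separability, the atoms span a dense subspace for a residual set of pairs.

Put $\psi_M(\mu)=\Pp_\mu(\sup_n\xi_n>M)$. This is a supremum of finite-horizon probabilities, each continuous in total variation. Hence the sets $\{\psi_M>1-1/k\}$, for integers $M,k\ge1$, are open. If they are all dense, Baire's theorem gives (I).

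Otherwise, there are $M$, $\gamma>0$ and an open ball on which $\psi_M\le1-\gamma$. Denote its radius by $2r$ and its centre by $(\mu_0,K_0)$, where we may take $\mu_0$ finitely supported. Let $\mathcal U$ be the set of symmetric finitely supported laws $\mu$ with
\[
\|\mu-\mu_0\|_{TV}<r,\qquad\supp\mu\subset K_0\cup\{x:\|x\|\le r\}.
\]
For $\mu\in\mathcal U$, the pair $(\mu,K_0\cup\supp\mu)$ lies in the ball. So $s:=\sup_{\mathcal U}\psi_M\le1-\gamma$. We prove (II) with $\lambda=1+M/r$.

\emph{Step 2: an almost least favourable law.} Given $\delta\in(0,1)$, let $\beta=\gamma\delta/4$. Choose $\mu_1\in\mathcal U$ and $N$ such that the event $\Gamma=\{\max_{n\le N}\xi_n>M\}$ satisfies $\Pp_{\mu_1}(\Gamma)>s-\beta$. Let $F_0=\spn(\supp\mu_1)$, and let $F\supset F_0$ be finite-dimensional.

Take a basis of $F$ consisting of vectors of norm $r$. Mix into $\mu_1$ atoms of small mass at these vectors and their negatives. This gives $\mu\in\mathcal U$, whose support spans $F$, with
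\[
s-\beta<\Pp_\mu(\Gamma)\le1-\gamma .
\]
For each atom $y$ of $\mu$, inequality \eqref{e:sym} gives
\[
\Pp_\mu(\xi_n>t)\ge\tfrac12\mu(\{y\})\,\Pp_\mu\big(\|(T_n-I)y\|>t\big).
\]
By the hypothesis, therefore,
\begin{equation}\label{e:onF}
\|(T_n-I)|_F\|\to0\quad\text{in }\Pp_\mu\text{-probability}.
\end{equation}

\emph{Step 3: a rare new atom.} Mark each time independently with probability $p$, and let $\tau$ be the first marked time. For $\|x\|=r$, replace $\eta_n$ at the marked times by $\pm x$, with independent fair signs. The modified sequence is i.i.d.\ with law $\mu_x=(1-p)\mu+p\sigma_x$, where $\sigma_x$ is uniform on $\{x,-x\}$. For all small $p$, independently of $x$, we have $\mu_x\in\mathcal U$ and $\Pp(\tau>N)\ge1-\beta$.

The variables $T_\tau$ and $v_\tau$ are the same for both sequences, so they do not depend on $x$. On $\{\tau>N\}$, the event $\Gamma$ is also the same for both. Applying \eqref{e:sym} to the sign at time $\tau$, we obtain
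\[
s\ge\psi_M(\mu_x)\ge(1-\beta)\Big[\Pp_\mu(\Gamma)+\tfrac12\Pp\big(\Gamma^c,\ \|(T_\tau-I)x\|>M\ \big|\ \tau>N\big)\Big].
\]
The bracket is at most $1$, so it is at most $s+\beta$. The last probability is therefore at most $4\beta$.

Let $T$ be $T_\tau$ conditioned on $\Gamma^c\cap\{\tau>N\}$. Since $\Pp_\mu(\Gamma^c)\ge\gamma$,
\[
\Pp\big(\|(T-I)x\|>M\big)\le4\beta/\gamma=\delta\qquad\text{whenever }\|x\|=r .
\]
By homogeneity, $\Pp(\|Tx\|>\lambda\|x\|)\le\delta$ for every $x$. As $p\to0$, the independent time $\tau$ tends to infinity in probability. So \eqref{e:onF} gives $\Pp(\|(T-I)|_F\|>\delta)\le\delta$ for small $p$. Finally, $\eta_1,\dots,\eta_{\tau-1}\in F$. \qed

\subsection*{Proof of Lemma \ref{l:derand}}
We begin with two observations. Let $T$ be an $(F,\lambda,\delta)$-approximation with $\delta\le1/48$. Let $G\subset B$ be a closed subspace of nontrivial type, and $\Omega_0$ an event of probability at least $1/2$. For each finite family $y_i\in G$ with $\sum\|y_i\|\le1$,
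\begin{equation}\label{e:real}
\sum_i\|T(\omega)y_i\|\le24c_G\lambda\qquad\text{for some }\omega\in\Omega_0 .
\end{equation}
To see this, take $\Theta=\sum\theta_iy_i$ independent of $T$. If \eqref{e:real} failed, Lemma \ref{l:cauchy} would give the contradiction
\[
\tfrac1{12}\le\Pp(\|T\Theta\|>24c_G\lambda)\le\Pp(\|T\Theta\|>\lambda\|\Theta\|)+\Pp(\|\Theta\|>24c_G)\le\tfrac1{48}+\tfrac1{24}.
\]

Next, let $\mathcal K$ be a bounded convex set of operators from $G$ into a fixed finite-dimensional space. Assume it is closed, hence compact, for pointwise convergence. Suppose that every finite family with $\sum\|y_i\|\le1$ admits $A\in\mathcal K$ with $\sum\|Ay_i\|\le L$. Then
\begin{equation}\label{e:minimax}
\|A\|\le L\qquad\text{for some }A\in\mathcal K .
\end{equation}
Indeed, for unit vectors $x_1,\dots,x_m$, apply the minimax theorem to $\sum w_i\|Ax_i\|$, with $w$ in the simplex. It gives $A\in\mathcal K$ with $\max_i\|Ax_i\|\le L$. Compactness then gives \eqref{e:minimax}.

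(a) Let $d=\dim F_0$, let $G$ be as above, and let $E\subset G$ be finite-dimensional. Put $F=E+F_0$. Lifting an Auerbach basis of $F/E$ gives a projection $Q$ of $F$ onto $E$ with $\|Q\|\le1+d$. Take $T$ with range in $F$, as in the hypothesis. For large $k$, the event
\[
\Omega_0=\{\|(T-I)|_F\|\le1/2,\ \|T\|\le k\}
\]
has probability at least $1/2$. On it, $A=Q(T|_F)^{-1}T|_G$ is a projection of $G$ onto $E$, and $\|Ay\|\le2(1+d)\|Ty\|$. Apply \eqref{e:real} and \eqref{e:minimax} to the set of all projections of $G$ onto $E$ of norm at most $2(1+d)k$. We obtain such a projection of norm at most
\begin{equation}\label{e:proj}
48(1+d)c_G\lambda .
\end{equation}

If $B$ has nontrivial type, take $G=B$ and use Lemma \ref{l:known}(d). The other case cannot occur. By Lemma \ref{l:known}(c), we could then take for $G$ a $2$-isomorphic copy of any $\ell_{3/2}^N$, with $c_G$ bounded in $N$. By \eqref{e:proj}, all subspaces of all the spaces $\ell_{3/2}^N$ would be uniformly complemented in them. By truncation of coordinates, the same would hold for the finite-dimensional subspaces of $\ell_{3/2}$. This contradicts Lemma \ref{l:known}(d).

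(b) Let $E_k$ be increasing finite-dimensional subspaces with dense union. Let $T$ be a finite-rank $(F,\lambda,\delta)$-approximation with $\delta\le1/48$. Let $\mathcal S_k$ be the set of operators within distance $\delta$ of some $A:B\to E_k$ with $\|A\|\le k$. It is bounded, and it is strongly closed, being the sum of a strongly compact set and a closed ball. So $\{T\in\mathcal S_k\}$ is an event. Each finite-rank operator lies in $\mathcal S_k$ for all large $k$. Hence, for large $k$,
\[
\Omega_0=\{T\in\mathcal S_k,\ \|(T-I)|_F\|\le\delta\}
\]
has probability at least $1/2$. Apply \eqref{e:real} and \eqref{e:minimax} with $G=B$ and
\[
\mathcal K=\{A:B\to E_k\ :\ \|A\|\le k,\ \|(A-I)|_F\|\le2\delta\}.
\]
Some $A\in\mathcal K$ has $\|A\|\le24c_B\lambda+1$. This bound is independent of $F$ and $\delta$, so $B$ has the BAP. \qed

\section{ARB(1) estimation and prediction. Characterizations of consistency}\label{s:main}

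\begin{theorem}\label{th:strong}
For a real separable Banach space $B$, the following are equivalent.
\begin{enumerate}
\item[(a)] $B$ is isomorphic to a Hilbert space.
\item[(b)] For some Kuelbs space and some data-driven truncation $k_n$, the componentwise estimator is strongly consistent for every ARB(1) process satisfying A2.
\item[(c)] Some sample-span estimator is strongly consistent for every ARB(1) process satisfying A2.
\end{enumerate}
More precisely, suppose that (a) fails, and that a sample-span estimator is weakly consistent for all processes with finitely supported innovations. Then $\limsup_ne_n=\infty$ a.s.\ for some process that satisfies A2 and has $C$ injective.

If $B$ is isomorphic to $B_0\oplus B_0$ for some space $B_0$, all of this also holds when only stationary processes are considered.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). This is the familiar Hilbert space argument. Take $\Ht=B$ with an equivalent Hilbert norm. Let $k_n$ be the number of eigenvalues $C_{n,j}\ge n^{-1/4}$, and let $\Pi_n$ be the orthogonal projection onto their eigenvectors.

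Up to a term $O(1/n)$, the operator $D_n-\rho C_n$ is the average of the $\langle X_{i-1},\cdot\rangle\varepsilon_i$, $1\le i<n$. These are bounded martingale differences in the space of Hilbert--Schmidt operators, so the norm of their average has mean $O(n^{-1/2})$. Lemma \ref{l:conc} and McDiarmid's inequality give $\|D_n-\rho C_n\|=O(\sqrt{\ln n/n})$ a.s. Hence, a.s.,
\[
\|\widetilde\rho_{k_n}-\Pi_n\rho\Pi_n\|\le n^{1/4}\|D_n-\rho C_n\|\to0,\qquad
\|(I-\Pi_n)C\|\le n^{-1/4}+\|C-C_n\|\to0 .
\]
By \eqref{e:Y}, $\Pi_n\to I$ pointwise on $Y$. Since $\rho Y\subset Y$, the estimator satisfies \eqref{e:sot}, and Lemma \ref{l:pilot} applies.

(b)$\Rightarrow$(c) is immediate, and (c)$\Rightarrow$(a) follows from the more precise statement, which we now prove. Take $\rho=I/2$, $X_0=0$ and $\varepsilon_n=\eta_n$. In Lemma \ref{l:baire}, put
\begin{equation}\label{e:half}
T_n=2\hr_n,\qquad v_n=\tfrac12(T_n-I)X_{n-1},\qquad\text{so that}\qquad\xi_n=2e_n .
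\end{equation}
The range of $T_n$ lies in $\spn\{\eta_1,\dots,\eta_{n-1}\}$. So the approximations in alternative (II) have range in $F$, and Lemma \ref{l:derand}(a) would give (a). Therefore (I) holds. For the law it provides, $C$ is $4/3$ times the covariance operator of the innovations, which is injective.

Finally, let $B=B_0\oplus B_0$, with second coordinate map $P_2$. If (a) fails, then $B_0$ is not isomorphic to a Hilbert space. The sequence $X_n=(\eta_{n+2},\eta_{n+1})$, $n\ge0$, is a stationary ARB(1) process with $\rho(x,y)=(0,x)$. Apply Lemma \ref{l:baire} in $B_0$, with $T_1=T_2=0$, $v_1=v_2=0$ and
\[
T_{n+2}x=P_2\hr_n(x,0),\qquad v_{n+2}=P_2\hr_n(0,\eta_{n+1}).
\]
Then $\xi_{n+2}\le\|P_2\|e_n$. As before, (II) is excluded. The law in (I) gives a stationary process with $C$ injective and $\limsup_ne_n=\infty$ a.s.
\end{proof}

\begin{theorem}\label{th:weak}
For a real separable Banach space $B$, the following are equivalent.
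\begin{enumerate}
\item[(a)] $B$ has the hereditary approximation property.
\item[(b)] Some non-randomized sample-span estimator is weakly consistent for every ARB(1) process satisfying A1.
\item[(c)] Each stationary ARB(1) process satisfying A2 admits a weakly consistent sample-span estimator, which may depend on its law.
\end{enumerate}
If (a) fails, there is a stationary process satisfying A2 such that $\Pp(e_n\ge1/2)\ge1/24$ for every sample-span estimator and every $n$.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Suppose that (a) fails. Take $y_i$ and $f_i$ from Lemma \ref{l:obs}, and $\nu$ from Lemma \ref{l:cauchy}(c). Consider the stationary process with $\rho=I/2$ and innovations of law $\nu$. It takes its values in $Z=\overline{\spn}\{y_i\}$.

Put $\Phi(A)=\sum f_i(Ay_i)$. By \eqref{e:obs}, $\Phi(\rho)=1/2$, whereas
\[
\Phi(f\otimes z)=f\Big(\sum_if_i(z)y_i\Big)=0\qquad(f\in B^*,\ z\in Z).
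\]
So $\Phi(\hr_n)=0$ for every sample-span estimator, and $\sum_i\|(\hr_n-\rho)y_i\|\ge1/2$. Condition on $(X_0,\dots,X_{n-1},U)$, and apply Lemma \ref{l:cauchy}(c) with $A=\hr_n-\rho$ and $v=AX_{n-1}/2$. This proves the last assertion, and with it (c)$\Rightarrow$(a).

It remains to prove (a)$\Rightarrow$(b). Write $N(A)=\int\|Ax\|\,\pi(dx)$.

\emph{Candidates.} The balls of $B^*$ are weak$^*$ compact and metrizable. So there is a countable $\mathbb Q$-linear subspace $\mathcal G\subset B^*$ such that every functional is the pointwise limit of a bounded sequence in $\mathcal G$. List all finite tuples $(g_0,\dots,g_l)$ of elements of $\mathcal G$. By inserting zero tuples, arrange that the $k$-th tuple has $l<k$ and $\sum\|g_i\|\le k$. Associate with it the operator $A_k=\sum_{i\le l}g_i\otimes X_i$, so that $\|A_k\|\le Rk$. We claim that
\begin{equation}\label{e:inf}
\inf_kN(A_k-\rho)=0\quad\text{a.s.}
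\end{equation}

Write $X_0^*$ as a series of simple $Y$-valued variables with summable $L^1$-norms. This gives $u_i\in Y$ with $\sum\|u_i\|<\infty$ and $N(A)\le\sum\|Au_i\|$ for all $A$. We can write $u_i=w_iz_i$ with $w_i>0$, $\sum w_i<\infty$ and $z_i\to0$. Thus $N$ is dominated by a multiple of the supremum over a compact subset of $Y$. Since $Y$ has the AP and $\rho Y\subset Y$, the operator $\rho$ is an $N$-limit of finite sums $\sum f_a\otimes y_a$ with $y_a\in Y$. By the Hahn--Banach theorem we may take $f_a\in B^*$.

By dominated convergence, each $f_a$ can be approximated in $L^1(\pi)$ from $\mathcal G$. By ergodicity, the closure of $\{X_i\}$ a.s.\ contains $\supp\pi$. So each $y_a$ can be approximated by rational combinations of the $X_i$. This proves \eqref{e:inf}.

\emph{Selection.} Put $m=\lfloor n/3\rfloor$ and $K_n=\lceil\ln n\rceil$, and let $n$ be so large that $K_n\le m$. Let $\hr_n$ be the first $A_k$, $k\le K_n$, that minimizes
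\[
\frac1m\sum_{i=m+1}^{2m}\|(A_k-\br_m)X_i\|,
\]
where $\br_m$ is the estimator of Lemma \ref{l:pilot}. Then $\hr_n$ is a sample-span estimator.

All the operators $A_k-\br_m$ are $\mathcal F_m$-measurable. On the event $\{\|\br_m\|\le K_n\}$, which a.s.\ holds for all large $n$, their norms are $O(\ln n)$. Apply Lemma \ref{l:conc} and McDiarmid's inequality given $\mathcal F_m$, followed by a union bound and the Borel--Cantelli lemma. Almost surely, for large $n$, each of the $K_n$ averages is within $n^{-1/4}$ of $N(A_k-\br_m)$. Also, $N(\br_m-\rho)\to0$ by \eqref{e:sot}. Hence, a.s.,
\[
N(\hr_n-\rho)\le\min_{k\le K_n}N(A_k-\rho)+2N(\br_m-\rho)+2n^{-1/4}\to0 .
\]
Finally, compare $X_n$ with a trajectory restarted at time $2m$ from an independent point of law $\pi$. This gives
\[
\E(e_n\mid\mathcal F_{2m})\le N(\hr_n-\rho)+2R\,(RK_n+\|\rho\|)\,\|\rho^{n-2m}\|\to0\quad\text{a.s.}
\]
Therefore $e_n\to0$ in probability.
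\end{proof}

We now drop the requirement that the range lie in the span of the sample.

\begin{theorem}\label{th:free}
Let $B$ be a real separable Banach space. Call an estimator universal if it is strongly consistent for every ARB(1) process satisfying A2.
\begin{enumerate}
\item[(a)] A non-randomized universal estimator always exists.
\item[(b)] A universal estimator of finite rank exists if and only if $B$ has the randomized BAP.
\item[(c)] The BAP is sufficient in (b), and the estimator can then be non-randomized. If $B$ has nontrivial type, the BAP is also necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{l:pilot}.

For necessity in (b), apply Lemma \ref{l:baire} with \eqref{e:half}. Universality excludes (I). Alternative (II) gives the randomized BAP, since any finite-dimensional subspace can be enlarged to contain $F_0$.

For sufficiency, let $E_n$ be increasing finite-dimensional subspaces with dense union. Generate from $U$ finite-rank $(E_n,\lambda,2^{-n})$-approximations $T_n$, and put $\hr_n=T_n\br_n$. Condition on the whole process. By Lemma \ref{l:pilot}, the sequence $y_n=\br_nX_n$ is relatively compact. So there are $z_n\in E_n$ with $\|y_n-z_n\|\to0$. By the Borel--Cantelli lemma, a.s.\ for large $n$,
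\[
\|T_ny_n-y_n\|\le2^{-n}\|z_n\|+(1+\lambda)\|y_n-z_n\|\to0 .
\]
Thus $\hr_n$ is universal.

Under the BAP, the $T_n$ can be deterministic. The last claim of (c) is Lemma \ref{l:derand}(b).
\end{proof}

\section{Examples: continuous functions, Lebesgue and Besov spaces}\label{s:ex}

The process in the negative part of Theorem \ref{th:weak} lives in a subspace without the AP, and its operator is not compact. For general sample-span estimators the first feature is unavoidable, since the proof of (a)$\Rightarrow$(b) uses only the AP of $Y$. For spectral estimators, both features can be removed.

\begin{theorem}\label{th:ex}
Let $B$ be isomorphic to $B_0\oplus B_0$, where $B_0$ has a Schauder basis and fails the HAP. There are $c>0$ and a stationary ARB(1) process satisfying A2, with $\rho$ compact and $C$ injective, such that
\[
\Pp(e_n\ge c)\ge1/96
\]
for every spectral estimator \eqref{e:spec} and every $n\ge2$.
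\end{theorem}

\begin{proof}
We may take $B=B_0\oplus B_0$ with the maximum norm, and we then obtain $c=1/2$. Let $P_2$ be the second coordinate map.

\emph{Step 1: a property of spectral estimators.} Define $S:\mathbb R^n\to B$ by $Sa=\sum_{j=0}^{n-1}a_jX_j$. We claim that
\begin{equation}\label{e:contr}
\hr_n=S\varphi\quad\text{for some bounded }\varphi=(\varphi_j):B\to\mathbb R^n\text{ with }\|\varphi S\|_{\ell_2^n\to\ell_2^n}\le2 .
\end{equation}
In $\Ht$ we have $C_n=SS^*/n$ and $D_n=SLS^*/(n-1)$, where $L$ is the shift on $\mathbb R^n$. The vectors $\psi_j=(nC_{n,j})^{-1/2}S^*\phi_{n,j}$ form an orthonormal basis of $(\ker S)^\perp$. Define $\varphi$ by replacing the final vector $\phi_{n,l}$ in \eqref{e:spec} by $(nC_{n,l})^{-1/2}\psi_l$. Then $S\varphi=\hr_n$, and
\[
\langle\varphi S\psi_j,\psi_l\rangle=\frac n{n-1}\,(g_jC_{n,j})\,h_l\,\langle L\psi_j,\psi_l\rangle .
\]
Thus $\varphi S$ is $n/(n-1)$ times a product of contractions, which proves \eqref{e:contr}.

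\emph{Step 2: a compact factor.} Take $y_i$ and $f_i$ from Lemma \ref{l:obs} in $B_0$, and put $\Theta=\sum\theta_iy_i$. Let $(b_m)$ be a normalized basis of $B_0$. Divide it into consecutive finite blocks, with uniformly bounded block projections $Q_0,Q_1,\dots$, so that
\[
\sum_i\|Q_ky_i\|\le4^{-k},\qquad\Pp(\|Q_k\Theta\|>4^{-k})\le2^{-k}\qquad(k\ge1).
\]
The operator $\kappa=\sum_k2^{-k}Q_k$ is compact and injective, with dense range. The vectors $y_i'=\sum_k2^kQ_ky_i$ satisfy $\kappa y_i'=y_i$ and $\sum\|y_i'\|<\infty$.

The series $\sum\theta_iy_i'$ converges in probability, hence a.s. Indeed, it converges in each block. Moreover, by \eqref{e:sym}, for any finite set $\Lambda$ we have $\Pp(\|\sum_{i\in\Lambda}\theta_iQ_ky_i'\|>2^{-k})\le2^{1-k}$, so the late blocks are negligible uniformly in $\Lambda$.

Let $\nu$ be the law on $Z=\overline{\spn}\{y_i'\}$ given by Lemma \ref{l:cauchy}(c). Put
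\[
Wx=\sum_if_i(\kappa x)\,y_i'.
\]
Then $W$ maps $B_0$ into $Z$. It vanishes on $Z$, since $\kappa Wy_j'=0$ by \eqref{e:obs}.

\emph{Step 3: the process.} Draw i.i.d.\ labels $\ell_j$, $j\in\mathbb Z$. The label $0$ has probability $1/4$. For $m\ge1$, the label $-m$ has probability $2^{-m-3}$, and the label $m$ has probability $p_m\in(0,2^{-m-3}]$. The remaining mass, at least $1/2$, goes to a label $*$. Put
\[
N_m(n)=\#\{0\le j<n:\ell_{j-1}=m\},\qquad N_m'(n)=\#\{0\le j<n:(\ell_{j-1},\ell_j)=(0,-m)\},
\]
and $R_m=\sup_nN_m(n)/N_m'(n)$, with $0/0=0$.

By the law of large numbers, $R_m$ is a.s.\ finite on the event that $N_m'$ becomes positive before $N_m$ does. So we can choose $p_m$ so small that $\Pp(R_m=\infty)<2^{-m-1}$. Then choose $t_m\in(0,1]$ with $\Pp(t_m\sqrt{R_m}>2^{-m-2})\le2^{-m-1}$. It follows that
\begin{equation}\label{e:R}
\Pp\Big(\sum_mt_m\sqrt{R_m}\le\tfrac14\Big)\ge\tfrac12 .
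\end{equation}

Put $z_m=t_m2^{-m}b_m$ and $w_m=2^{-m}Wb_m\in Z$, so that $Wz_m=t_mw_m$. Let $\eta_j$ be $0$, $\pm w_m$, $\pm z_m$ or a draw from $\nu$, according as $\ell_j$ is $0$, $-m$, $m$ or $*$. All signs and draws are independent, and the signs are fair. Then
\[
X_j=(\eta_j,\kappa\eta_{j-1}),\qquad\rho(x,y)=(0,\kappa x),\qquad\varepsilon_j=(\eta_j,0)
\]
defines a stationary ARB(1) process satisfying A2, with $\rho$ compact. If a functional $(f,g)$ has variance zero at $X_0$, then $f$ and $g\circ\kappa$ vanish at every $z_m$, so $f=g=0$. Thus $C$ is injective.

\emph{Step 4: the lower bound.} Put $\Phi(A)=\sum_if_i\big(P_2A(y_i',0)\big)$. Then $\Phi(\rho)=1$. By \eqref{e:contr},
\[
\Phi(\hr_n)=\sum_{j=0}^{n-1}\varphi_j(W\eta_{j-1},0)=\sum_mt_m\sum_{0\le j<n,\ \ell_{j-1}=m}\pm\varphi_j(w_m,0).
\]
At each time counted by $N_m'(n)$ we have $X_j=\pm(w_m,0)$. So, if $N_m'(n)>0$, then $(w_m,0)=Sa$ for a vector $a$ of Euclidean norm $N_m'(n)^{-1/2}$. By \eqref{e:contr} and the Cauchy--Schwarz inequality, the inner sum is at most $2\sqrt{R_m}$ in absolute value.

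By \eqref{e:R}, $|\Phi(\hr_n)|\le1/2$ with probability at least $1/2$. On that event, $\sum_i\|(\hr_n-\rho)(y_i',0)\|\ge1/2$. Independently of the past, $\eta_n$ is drawn from $\nu$ with probability at least $1/2$. Lemma \ref{l:cauchy}(c) now gives $\Pp(e_n\ge1/2)\ge\frac12\cdot\frac12\cdot\frac1{24}$.
\end{proof}

The spaces $\mathcal C[0,1]$, $c_0$, $\ell_p$ and $L^p[0,1]$, with $1\le p<\infty$ and $p\ne2$, have bases and are isomorphic to their squares. They fail the HAP by Lemma \ref{l:known}(b), so Theorem \ref{th:ex} applies to them.

In wavelet coordinates, the Besov space $B_{p,q}^s([0,1])$, $1\le p,q<\infty$, is isomorphic to $(\sum_{j\ge1}\ell_p^{2^j})_{\ell_q}$. Halving each level shows that the theorem applies whenever $(p,q)\ne(2,2)$. It also applies to the closed span of the wavelets in $B^0_{\infty,\infty}([0,1])$, the space used in \cite{RA}, since that span is a copy of $c_0$.

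All these spaces have the BAP. By Theorem \ref{th:free}, a non-randomized finite-rank estimator is therefore strongly consistent for the very process on which every spectral estimator fails.

\section{Final comments}\label{s:fin}

The non-Hilbertian spaces with the HAP constructed in \cite{Jo,JS} separate the two modes of convergence. In them, one sample-span estimator is weakly consistent for all processes satisfying A2, but none is strongly consistent for all of them.

The negative results do not conflict with theorems proved under assumptions that relate the process to the embedding. They show that the choice of embedding cannot replace such assumptions. We note that Assumption A5 of \cite{RA}, in the form $\sum_j\|\phi_j\|_H^2<\infty$, is particularly restrictive. The norms there satisfy $\|\phi_j\|_H\ge\|\phi_j\|_{\Ht}=1$, so it allows only finitely many eigenvectors.

Three limitations remain. First, for general $B$, the necessity proofs in Theorems \ref{th:strong} and \ref{th:free} use processes started at zero. For stationary processes alone, we have shown that sample-span estimators require the HAP in general, and a Hilbert structure when $B$ is isomorphic to a square. Second, the estimator in Theorem \ref{th:weak}(b) is not constructed as a spectral estimator, and we do not decide whether a spectral one suffices in every space with the HAP. Third, the estimators of Lemma \ref{l:pilot} and Theorem \ref{th:weak} establish existence only. We give no rates or efficient algorithms for them.

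\end{document}
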